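# Estimation and Inference for Genetic Covariance When Disease Prevalence Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of genetic covariance from case-control data take the population prevalence of the disease as an input. We ask whether this input is needed, for independent samples from one population with prevalences bounded away from zero and one. If the second trait comes from a cohort, it is not. An exact identity removes the prevalence and gives a doubly robust estimator with the usual error bound. Under moment, variance and rate conditions it also gives confidence intervals of root-$n$ length, even where the prevalence is not identified. For two case-control studies, the genetic covariance is identified unless the genetic correlation is $\pm1$.

We then find the minimax rates for $s$-sparse logistic traits. We assume $p\ge n$ sub-Gaussian variants that satisfy a curvature condition, $2\le s\le p^{\nu}$ with $\nu<1/2$, and $s\log p=o(n)$. With known prevalences the rate is $\psi=n^{-1/2}+s\log p/n$. With unknown prevalence, a cohort of size $n$, $n$ cases and $m\le n$ controls, it is $\psi+\min(m^{-1/2},\psi^{1/2})$. For two case-control studies whose genetic covariance matrix has eigenvalues at least $\tau^2$, it is $1/(\tau\sqrt n)+s\log p/n$ when $\tau^2$ exceeds a large multiple of $s\log p/n$. Below a small multiple, uniformly consistent estimation is impossible.

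## 1 Introduction

Genome-wide association studies are often combined to measure how much genetic basis two traits share. Quantitative traits are typically recorded in population cohorts. Diseases are typically studied by recruiting cases and controls separately, and the numbers recruited say nothing about how common the disease is.

Let $x\in\mathbb R^p$ be a row vector of genetic variants, and let $y$ and $z$ be two traits with conditional means $f^*(x)=E[y\mid x]$ and $g^*(x)=E[z\mid x]$. Wang, Li and Li (2021) study the genetic covariance
$$I^*=\operatorname{Cov}\{f^*(x),g^*(x)\},$$
which for a binary trait is on the observed scale. The error of their estimator is of order $n^{-1/2}$ plus the product of the errors of two fitted models. They single out the design in which $y$ comes from a cohort and $z$ from a case-control study. They handle case-control data by shifting the fitted intercept and reweighting the cases. Both operations depend on the prevalence $K=\Pr(z=1)$.

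Is the prevalence really needed? The parameter $I^*$ equals $K(1-K)$ times the case-control difference in the mean of $f^*$, so a wrong value of $K$ would seem to pass directly into the answer. One could try to estimate $K$. However, $K$ is unidentified when the disease has no genetic component, and it is poorly determined when that component is weak.

Our starting point is an identity. Let $a$ be the mean of $f^*(x)$ in cases minus its mean in the population. Let $b$ be its mean in the population minus its mean in controls. Then either $a=b=I^*=0$, or
$$\frac1{I^*}=\frac1a+\frac1b. \tag{1}$$
The prevalence does not appear. The identity uses both the cohort and the controls, and we also determine what is lost when either is missing.

### 1.1 Related literature

A single case-control study identifies the slopes of a logistic model but not its intercept (Prentice and Pyke, 1979). Methods for the genetic covariance of ascertained traits therefore take the prevalence from outside (Lee et al., 2012; Weissbrod et al., 2018). Work on genetic relatedness in sparse models (Guo et al., 2019; Ma et al., 2022) treats random samples from the population.

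Additional samples are known to identify the prevalence. It can be estimated by comparing mean scores in cases, controls and the population (Rogan and Gladen, 1978), and Evans et al. (2021) do this with genetic risk scores. The closest statistical results concern logistic models of fixed dimension. Quan et al. (2024) show that an unlabeled population sample identifies the intercept exactly when the slope is nonzero, and they derive an efficient estimator. Shi et al. (2024) use external means instead. Tang et al. (2021) show that two case-control studies can identify each other's intercepts. These are pointwise results at identified parameter values. Ours hold uniformly up to and including the points where identification fails, and they allow $p\gg n$.

Cases together with a population sample form the contaminated-control or presence-only design (Lancaster and Imbens, 1996). Hastie and Fithian (2013) argue that identification of the prevalence through the logistic form is fragile in this design. Theorem 4 quantifies that fragility for genetic covariance.

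Several tools are borrowed. The residual correction is that of Wang, Li and Li (2021); see also Chernozhukov et al. (2018). Our interval combines the constructions of Anderson and Rubin (1949) and Berger and Boos (1994). The balancing weights in Section S4 follow Javanmard and Montanari (2014). The lower bounds mix over sparse directions, as in Cai and Guo (2017).

### 1.2 Our contributions

First, for a cohort and a case-control study of comparable size, we give an estimator that does not use $K$ and keeps the product-form error bound for arbitrary working models (Theorem 1). Its confidence interval needs no lower bound on the heritability of the disease (Theorem 2).

Second, for two case-control studies, we characterize the identification of $I^*$ without any trait model. We give an estimator whose error is governed by $\tau^2$, the smallest eigenvalue of the covariance matrix of $(f^*,g^*)$, provided the fitted models have errors small compared with $\tau$ (Theorem 3).

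Third, we prove matching upper and lower bounds for sparse logistic traits, under the conditions of Section 3.3 (Theorems 4 and 5). With $\psi=n^{-1/2}+s\log p/n$, the rates are as follows.

| Design | Prevalence known | Prevalence unknown |
|---|---|---|
| Cohort, cases and $n$ controls | $\psi$ | $\psi$ |
| Cohort, cases and $m\le n$ controls | $\psi$ | $\psi+\min(m^{-1/2},\psi^{1/2})$ |
| Two case-control studies, $\tau^2\ge Cs\log p/n$ | $\psi$ | $1/(\tau\sqrt n)+s\log p/n$ |
| Two case-control studies, $\tau^2\le cs\log p/n$ | $\psi$ | $1$ |

Section 2 describes the methods, Section 3 states the theory, and Section 4 discusses limitations. Proofs are in the Supplementary Material at the end.

**Notation.** The law of $x$ is $P$, and $P_1,P_0$ are its laws given $z=1$ and $z=0$. We write $P\phi$ for $\int\phi\,dP$ and put $P_{(k)}=kP_1+(1-k)P_0$. A hat on a law denotes an empirical law. The norm $\|\cdot\|$ is that of $L^2(P)$, $\operatorname{sd}$ is the population standard deviation, and $|\cdot|_2$ is the Euclidean norm. The logistic function is $\sigma(t)=1/(1+e^{-t})$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

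## 2 Estimation and confidence intervals without the prevalence

We consider two designs. In both, all samples are independent, and each is divided into three equal folds.

* **Design A.** We observe $(x,y)$ in a cohort of size $3n$. We observe $x$ in $3n$ cases and $3m$ controls for $z$, where $0\le m\le n$.
* **Design B.** Both traits are binary, and we observe $x$ in $3n$ cases and $3n$ controls for each. The prevalence of $y$ is $J$, and its case and control laws are $Q_1,Q_0$.

Prevalences lie in a given interval $[\kappa,1-\kappa]$. Sections 2.1–2.3 treat Design A with $m=n$.

### 2.1 Fitting the working models

From the first fold of the cohort, fit any estimate $\hat f$ of $f^*$. From the first fold of cases and controls, fit any estimate $\hat G$, with values in $[0,1]$, of
$$G=\frac{dP_1}{d(P_0+P_1)}.$$
This is the probability of being a case in a balanced study, so fitting it requires no prevalence. Penalized logistic regression is one choice. By Bayes' rule,
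$$g^*=\Psi_K(G),\qquad \Psi_k(t)=\frac{kt}{\omega_k(t)},\qquad \omega_k(t)=kt+(1-k)(1-t).$$
On the second fold, let $\tilde K$ minimize $|(\hat P_{(k)}-\hat P)\hat G|$ over $k\in[\kappa,1-\kappa]$, and put $\hat g=\Psi_{\tilde K}(\hat G)$. The value $\tilde K$ may be far from $K$. This is likely only when $G$ is nearly constant, in which case its main effect is to shift $\hat g$ by a constant.

### 2.2 Estimating the genetic covariance

Since $dP_1/dP=g^*/K$ and $dP_0/dP=(1-g^*)/(1-K)$, every $\phi\in L^2(P)$ satisfies
$$\operatorname{Cov}(\phi,g^*)=K(P_1-P)\phi=(1-K)(P-P_0)\phi=K(1-K)(P_1-P_0)\phi. \tag{2}$$
Taking $\phi=f^*$ gives $a=I^*/K$ and $b=I^*/(1-K)$. Substitution proves the following.

**Proposition 1.** *Either $a=b=I^*=0$, or (1) holds. Moreover, for every $k$,*
$$k^2a+(1-k)^2b=I^*\Big\{1+\frac{(k-K)^2}{K(1-K)}\Big\}.$$

Thus $I^*$ is the stationary value of an estimable quadratic in $k$. When the quadratic is nearly flat, its stationary point is hard to locate, but the stationary value is still easy to estimate.

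On the third fold compute
$$\hat a=(\hat P_1-\hat P)\hat f,\qquad \hat b=(\hat P-\hat P_0)\hat f,\qquad \hat\Gamma=\hat P\hat r.$$
Here $\hat r$ is the product of $y-\hat f(x)$ and $\hat g(x)$, each centered at its mean in this fold of the cohort. Define
$$T(k)=k^2\hat a+(1-k)^2\hat b+\hat\Gamma,\qquad \hat k\in\operatorname*{arg\,min}_{\kappa\le k\le1-\kappa}|T'(k)|,\qquad \hat I=T(\hat k). \tag{3}$$
If $\hat b/(\hat a+\hat b)$ lies in $[\kappa,1-\kappa]$, then $\hat I=\hat a\hat b/(\hat a+\hat b)+\hat\Gamma$.

### 2.3 Constructing the confidence interval

We estimate the variance of $c_1\hat a+c_2\hat b+c_3\hat\Gamma$ by
$$n^{-1}\Big[c_1^2\operatorname{Var}_{\hat P_1}(\hat f)+c_2^2\operatorname{Var}_{\hat P_0}(\hat f)+\operatorname{Var}_{\hat P}\{(c_2-c_1)\hat f+c_3\hat r\}\Big].$$
This gives standard errors $\mathrm{se}_0(k)$ for $T(k)$ and $\mathrm{se}_1(k)$ for $T'(k)$. Split the level as $\alpha=\alpha_0+\alpha_1$ with both parts positive, and let $q_j$ be the upper $\alpha_j/2$ normal quantile. Put
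$$\mathcal K=\{\hat k\}\cup\{k\in[\kappa,1-\kappa]:|T'(k)|\le q_1\mathrm{se}_1(k)\},$$
$$CI(\alpha)=\Big[\min_{k\in\mathcal K}\{T(k)-q_0\mathrm{se}_0(k)\},\ \max_{k\in\mathcal K}\{T(k)+q_0\mathrm{se}_0(k)\}\Big]. \tag{4}$$

**Algorithm 1 (cohort and case-control study).**

1. Fit $\hat f$ and $\hat G$ on the first fold.
2. Compute $\tilde K$ and $\hat g$ on the second fold.
3. Compute $\hat I$ by (3) and $CI(\alpha)$ by (4) on the third fold.

### 2.4 Two case-control studies

In Design B the law $P$ lies on the segment from $Q_0$ to $Q_1$, and also on the segment from $P_0$ to $P_1$. We estimate the point where the two segments cross.

On the first fold, fit $\hat G$ and an estimate $\hat F\in[0,1]$ of $F=dQ_1/d(Q_0+Q_1)$. Let $\phi=(\hat F,\hat G,\hat F\hat G)^\top$. On the second fold, put $\hat U(j,k)=\hat Q_{(j)}\phi-\hat P_{(k)}\phi$, and let $\hat V$ be the sum of the four unbiased sample covariance matrices of $\phi$. Let $(\hat J,\hat K)$ minimize the quadratic form
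$$\hat U(j,k)^\top(\hat V+n^{-1}\mathrm{Id})^{-1}\hat U(j,k)$$
over $[\kappa,1-\kappa]^2$. With $\hat f_j=\Psi_j(\hat F)$ and $\hat g_k=\Psi_k(\hat G)$, compute on the third fold
$$\hat I(j,k)=j(1-j)(\hat Q_1-\hat Q_0)\hat g_k+k(1-k)(\hat P_1-\hat P_0)\hat f_j-\operatorname{Cov}_{\hat P_{(k)}}(\hat f_j,\hat g_k).$$
The estimator is $\hat I_B=\hat I(\hat J,\hat K)$.

## 3 Robustness and minimax optimality

**Assumption 1.** All samples come from one population as described in Section 2, and $n\ge2$. Each trait sampled by case-control has prevalence in $[\kappa,1-\kappa]$ for a known fixed $\kappa>0$. Also, $\operatorname{Var}(y)\le1$.

### 3.1 A cohort and a case-control study

Write $\delta_y=\|\hat f-f^*\|$ and $\delta_z=\|\hat G-G\|$.

**Theorem 1.** *In Design A with $m=n$, under Assumption 1 and conditionally on the first fold,*
$$E|\hat I-I^*|\le C\{(1+\delta_y)n^{-1/2}+\delta_y\delta_z\},$$
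*where $C$ depends only on $\kappa$.*

No trait model is assumed, and $K$ need not be identified. If $\delta_y$ stays bounded, $\hat I$ is consistent as soon as one of the two fits is consistent. If the fits attain the usual Lasso rates for sparsities $s_\beta$ and $s_\gamma$, the bound is $n^{-1/2}+\sqrt{s_\beta s_\gamma}\log p/n$. This is the rate that Wang, Li and Li (2021, Theorem 1) obtain from two cohorts.

**Theorem 2.** *In Design A with $m=n\to\infty$, consider any sequence of populations satisfying Assumption 1, $Ey^4\le C$ and $E\operatorname{Var}\{f^*(x)\mid z\}\ge c$. Suppose that $P\hat f^4=O_P(1)$, $\delta_y=o_P(1)$ and $\delta_y\delta_z=o_P(n^{-1/2})$. Then*
$$\liminf\Pr\{I^*\in CI(\alpha)\}\ge1-\alpha,$$
*and $CI(\alpha)$ has length $O_P(n^{-1/2})$. If also $|I^*|\ge c$, then $(\hat I-I^*)/\mathrm{se}_0(\hat k)\to N(0,1)$ in law, and the endpoints of $CI(\alpha)$ are $\hat I\pm q_0\mathrm{se}_0(\hat k)+o_P(n^{-1/2})$.*

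The first part permits $\operatorname{Var}(g^*)$ to vanish at any speed. The second shows that, away from zero, this protection costs only the part $\alpha_1$ of the level.

### 3.2 Two case-control studies

Now write $\delta_y=\|\hat F-F\|$. Let $\tau^2$ be the smallest eigenvalue of the covariance matrix of $(f^*,g^*)$. When both genetic variances are bounded below, $\tau^2\asymp1-\rho^2$, where $\rho$ is the genetic correlation.

**Theorem 3.** *Consider Design B.*

*(i) Among all populations with prevalences in $(0,1)$, the laws $Q_0,Q_1,P_0,P_1$ determine $I^*$ if and only if $\tau>0$ or $I^*=0$. That is, identification fails exactly when $\rho=\pm1$.*

*(ii) Under Assumption 1 there is $c=c(\kappa)$ with the following property. Suppose $\tau>0$ and $\delta_y+\delta_z\le c\tau$. Then for every $\epsilon>0$, with probability at least $1-\epsilon$ given the first fold,*
$$|\hat J-J|+|\hat K-K|\le\frac{C}{\tau\sqrt n},\qquad|\hat I_B-I^*|\le C\Big(\frac1{\tau\sqrt n}+\delta_y\delta_z\Big),$$
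*where $C=C(\kappa,\epsilon)$.*

Unlike Theorem 1, this result asks both fits to be accurate. Theorem 5 shows that such a requirement cannot be avoided.

### 3.3 Minimax rates for sparse logistic traits

Fix $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant.

**Assumption 2.** Both traits are binary, with $f^*(x)=\sigma(\beta_0+x\beta)$ and $g^*(x)=\sigma(\gamma_0+x\gamma)$. The vectors $\beta$ and $\gamma$ have at most $s$ nonzero entries, and $(\beta_0,\beta)$ and $(\gamma_0,\gamma)$ have norm at most $M$. Every $2s$-sparse unit vector $v$ satisfies $E\exp\{(xv)^2/M^2\}\le2$ and $\operatorname{Var}(xv)\ge1/M$.

**Assumption 3.** For every $s$-sparse unit vector $v$, convex $C^2$ function $\varphi$ and affine function $\ell$,
$$E|\varphi(xv)-\ell(x)|\ge M^{-1}\min_{|t|\le M}\varphi''(t).$$

Assumption 2 places both prevalences in $[\kappa,1-\kappa]$ for some $\kappa=\kappa(M)$. We do not assume that $Ex$ is known, since that would itself carry information about the prevalence.

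Assumption 3 says that a curved function of a sparse score cannot be reproduced by additive effects. It is used only for the upper bound that ignores the controls. Some such condition is needed there, because with one two-valued covariate every multiple $\pi g^*$, $0<\pi<1$, is again logistic. It holds for the standard normal design and all designs close to it (Lemma S3).

Let $\Theta$ be the set of populations satisfying Assumptions 2 and 3. The minimax risk over a class is the infimum of those $r$ for which some estimator has $\Pr(|\hat I-I^*|>r)\le0.1$ throughout the class. We let $n\to\infty$ with
$$p\ge n,\qquad 2\le s\le p^\nu\ \text{ for a fixed }\nu<1/2,\qquad \delta^2:=\frac{s\log p}n\to0, \tag{5}$$
and put $\psi=n^{-1/2}+\delta^2$. Constants depend only on $M$ and $\nu$.

**Theorem 4.** *In Design A under (5), the minimax risk over $\Theta$ is of order*
$$\psi+\min(m^{-1/2},\psi^{1/2})$$
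*for every $0\le m\le n$, where $0^{-1/2}=\infty$. The lower bound $\min(m^{-1/2},\psi^{1/2})$ holds even if $f^*$ is known. If $K$ is known, the risk is of order $\psi$ for every such $m$.*

So about $\psi^{-2}$ controls are as good as knowing the prevalence, while fewer than $\psi^{-1}$ do not improve the rate at all. With no controls the rate is $n^{-1/4}+(s\log p/n)^{1/2}$, the square root of the usual one.

The hardest cases here have a weakly heritable disease. Without controls, the prevalence shows only in the curvature of the risk function. That curvature can be imitated by many undetectable variants that depend nonlinearly on one known variant.

**Theorem 5.** *In Design B under (5), consider the populations in $\Theta$ with $\tau\ge\tau_n$, where $0<\tau_n\le\tau_0$ and $\tau_0$ is a small absolute constant. The minimax risk is of order*
$$\frac1{\tau_n\sqrt n}+\delta^2\quad\text{if }\tau_n\ge C\delta,\qquad\qquad 1\quad\text{if }\tau_n\le c\delta.$$
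*The second statement holds even if $F$ is known, $\beta$ has one nonzero entry, and both genetic variances exceed a small absolute constant. If $J$ and $K$ are known, the risk is of order $\psi$ for every such $\tau_n$.*

The transition is abrupt. At $\tau_n=C\delta$ the risk is of order $(s\log p)^{-1/2}+\delta^2$, which tends to zero. Reducing $\tau_n$ by a constant factor leaves a risk of order one.

## 4 Discussion

Whether genetic covariance requires an external prevalence depends on the design. With a cohort and enough controls, the data can fail to determine the prevalence only where the prevalence has little effect on the answer. Without the controls, or without the cohort, this protection is lost. Accurate knowledge of one trait then no longer compensates for the complexity of the other.

Several limitations remain. The constants deteriorate as $\kappa\to0$, so an external figure is still valuable for a rare disease. Ancestry or batch differences between samples would invalidate (2). The minimax results use a common sparsity bound and give rates, not efficiency constants. Their upper bounds use an exhaustive least-squares fit in the first step, whereas Theorems 1–3 accept any fitting method. We have not evaluated the procedures numerically.

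## Supplementary Material: proofs

### S1 Proof of Theorem 1

**Lemma S1.** *In Design A with $m\ge1$, let $\Phi$ be a finite set of fixed functions. Let $\check K$ minimize $\sum_{\phi\in\Phi}|(\hat P_{(k)}-\hat P)\phi|$ over $[\kappa,1-\kappa]$, computed on one fold. Then*
$$E|\check K-K|\sum_{\phi\in\Phi}|\operatorname{Cov}(\phi,g^*)|\le Cm^{-1/2}\sum_{\phi\in\Phi}\operatorname{sd}(\phi).$$

*Proof.* By (2), the population criterion equals $|k-K|\sum_\phi|\operatorname{Cov}(\phi,g^*)|/\{K(1-K)\}$. Uniformly in $k$, the empirical criterion differs from it by at most $R$, the sum of the absolute errors of all the sample means involved. Hence the population criterion at $\check K$ is at most $2R$. Since $dP_j/dP\le1/\kappa$, we have $ER\le Cm^{-1/2}\sum_\phi\operatorname{sd}(\phi)$. ∎

We first show that
$$E\operatorname{sd}(\hat g-g^*)\le C(\delta_z+n^{-1/2}). \tag{S1}$$
The map $(k,t)\mapsto\Psi_k(t)$ is smooth on $[\kappa,1-\kappa]\times[0,1]$, and $\kappa\le\partial_t\Psi_k\le1/\kappa$. In particular, $\Psi_{\tilde K}-\Psi_K$ has Lipschitz constant at most $C|\tilde K-K|$. With $h=\operatorname{sd}(G)$, this gives
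$$\operatorname{sd}(\hat g-g^*)\le C\delta_z+C|\tilde K-K|h.$$
If $h\le2\delta_z/\kappa^2$, then (S1) follows. Otherwise, the derivative bounds give $\operatorname{Cov}(G,g^*)\ge\kappa h^2$ and $\operatorname{sd}(g^*)\le h/\kappa$. Hence $\operatorname{Cov}(\hat G,g^*)\ge\kappa h^2/2$. Also $\operatorname{sd}(\hat G)\le2h$. Lemma S1 with $\Phi=\{\hat G\}$ now gives $hE|\tilde K-K|\le Cn^{-1/2}$, which proves (S1).

Next condition on the first two folds. By (2), the population version of $T'(K)$ is zero, and that of $T(K)$ is
$$\bar I=\operatorname{Cov}(\hat f,g^*)+\operatorname{Cov}(f^*-\hat f,\hat g)=I^*-\operatorname{Cov}(f^*-\hat f,g^*-\hat g). \tag{S2}$$
Let $r$ be defined as $\hat r$ but with population centering. Then $\hat\Gamma-\hat Pr$ is minus a product of two centered sample means, so its expected absolute value is at most $(1+\delta_y)/n$. Each of $\hat f$, $y-\hat f$ and $r$ has standard deviation at most $1+\delta_y$. Therefore
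$$E|T(K)-\bar I|+E|T'(K)|\le C(1+\delta_y)n^{-1/2}.$$
The function $|T'|$ is convex and is minimized at $\hat k$. Thus, for all $k\in[\kappa,1-\kappa]$,
$$|T(k)-T(\hat k)|\le|k-\hat k|\,|T'(k)|. \tag{S3}$$
Apply (S3) at $k=K$. Finally, (S2) gives $|\bar I-I^*|\le\delta_y\operatorname{sd}(\hat g-g^*)$, and (S1) completes the proof. ∎

### S2 Proof of Theorem 2

By (S1) and (S2), $\bar I-I^*=o_P(n^{-1/2})$. Condition on the first two folds. Up to $O_P(1/n)$, each of $T(K)-\bar I$ and $T'(K)$ is a sum of three independent centered sample means whose summands have fourth moments $O_P(1)$. For each statistic, the case and control terms alone contribute variance at least
$$\kappa^4\{\operatorname{Var}_{P_1}(\hat f)+\operatorname{Var}_{P_0}(\hat f)\}/n.$$
This exceeds $c/n$ with probability tending to one, because $\delta_y=o_P(1)$ and $E\operatorname{Var}(f^*\mid z)\ge c$.

The sample variances are consistent by Chebyshev's inequality, and $\hat P(\hat r-r)^2=o_P(1)$. Lyapunov's theorem then shows that $\{T(K)-I^*\}/\mathrm{se}_0(K)$ and $T'(K)/\mathrm{se}_1(K)$ each converge to $N(0,1)$. The interval covers $I^*$ whenever $K\in\mathcal K$ and $|T(K)-I^*|\le q_0\mathrm{se}_0(K)$. A union bound gives the coverage claim.

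By (S3), the length is at most $2q_0\sup_k\mathrm{se}_0(k)+2q_1\sup_k\mathrm{se}_1(k)=O_P(n^{-1/2})$.

If $|I^*|\ge c$, then $T''=2(\hat a+\hat b)=2I^*/\{K(1-K)\}+o_P(1)$ is bounded away from zero. On $\mathcal K\cup\{K\}$ we have $|T'|=O_P(n^{-1/2})$ uniformly, so this set has diameter $O_P(n^{-1/2})$. On it, $T$ varies by $O_P(1/n)$ by (S3), and $\mathrm{se}_0$ varies by $o_P(n^{-1/2})$. The remaining claims follow. ∎

### S3 Proof of Theorem 3

By (2), the signed measure $Q_{(j)}-P_{(k)}$ has $P$-density
$$H_{jk}=\frac{j-J}{J(1-J)}(f^*-J)-\frac{k-K}{K(1-K)}(g^*-K).$$
It satisfies $PH_{jk}=0$ and $\|H_{jk}\|\ge\tau\Delta$, where $\Delta=|j-J|+|k-K|$.

**(i)** A pair $(j,k)\in(0,1)^2$ gives the prevalences of a population compatible with the four laws exactly when $H_{jk}=0$. For sufficiency, take the traits to be independent given $x$. The pair then determines the genetic covariance. There are three cases.

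* If $\tau>0$, the only such pair is $(J,K)$.
* If $\tau=0=I^*$, one of $f^*,g^*$ is constant. Then $Q_0=Q_1$ or $P_0=P_1$, and every compatible population has covariance zero.
* If $\tau=0\ne I^*$, then $H_{jk}=0$ along a segment through $(J,K)$ that reaches the boundary of the unit square. The covariance at $(j,k)$ has absolute value at most $\{j(1-j)k(1-k)\}^{1/2}$. It tends to zero along the segment, so it is not constant.

**(ii)** We may assume $n\tau^2\ge1$, since otherwise the bounds are trivial. Let $U$ and $V$ be the means of $\hat U$ and $\hat V$. Put $W=V+(A/n)\mathrm{Id}$ with $A\ge1$.

*Sampling error.* The matrix $W^{-1/2}\hat VW^{-1/2}$ is a sum of four U-statistics with kernel $\zeta\zeta^\top/2$, where $\zeta=W^{-1/2}\{\phi(x)-\phi(x')\}$. We have $|\zeta|_2^2\le3n/A$ and $E|\zeta|_2^2\le6$. So the mean squared Frobenius distance of this matrix from its expectation is at most $C/A$. For large $A=A(\epsilon)$, with probability at least $1-\epsilon/3$,
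$$W/(2A)\preceq\hat V+n^{-1}\mathrm{Id}\preceq3W/2.$$
After multiplication by $W^{-1/2}$, each of the four sample means of $\phi$ has mean squared error at most $3/n$. Since $U(J,K)=0$, the definition of $(\hat J,\hat K)$ gives, with probability at least $1-2\epsilon/3$,
$$|W^{-1/2}U(\hat J,\hat K)|_2\le Cn^{-1/2}. \tag{S4}$$

*Separation.* Fix $(j,k)\ne(J,K)$ and write $H=H_{jk}$. Let $\omega=\omega_J(F)\omega_K(G)$, which lies in $[\kappa^2,1]$. The identity $\{\Psi_k(t)-k\}\omega_k(t)=k(1-k)(2t-1)$ gives
$$\omega H=(j-J)(2F-1)\omega_K(G)-(k-K)(2G-1)\omega_J(F).$$
The right side is a linear combination of $1,F,G,FG$ with coefficients bounded by $C\Delta$. Replacing $(F,G)$ by $(\hat F,\hat G)$ gives a function $\chi=v_0+v^\top\phi$ with $|v|_2\le C\Delta$ and
$$\|\chi-\omega H\|\le C\Delta(\delta_y+\delta_z)\le\kappa^2\|H\|/2,$$
provided $c(\kappa)$ is small. It follows that
$$v^\top U(j,k)=P(\chi H)\ge\kappa^2\|H\|^2/2,\qquad v^\top Wv\le\frac4\kappa\|\chi\|^2+\frac{CA\Delta^2}n\le C\|H\|^2.$$
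By the Cauchy–Schwarz inequality, $|W^{-1/2}U(j,k)|_2\ge c\|H\|\ge c\tau\Delta$. Together with (S4), this proves the bound for the prevalences.

*The covariance.* The map $\hat I(j,k)$ is Lipschitz in $(j,k)$, with a constant depending only on $\kappa$. By (2), the population version of $\hat I(J,K)$ is $I^*-\operatorname{Cov}(f^*-\hat f_J,g^*-\hat g_K)$. All summands are bounded, so
$$E|\hat I(J,K)-I^*|\le C(n^{-1/2}+\delta_y\delta_z). \tag{S5}$$
This holds for every $\tau$. Markov's inequality completes the proof. ∎

### S4 Upper bounds in Theorems 4 and 5

All $O_P$ statements in this section are uniform over $\Theta$.

**Lemma S2.** *Under Assumption 2:*

*(a) If $\ell$ is affine with $2s$-sparse slope and full coefficient vector $\theta$, then $(E|\ell|^q)^{1/q}\asymp|\theta|_2$ for each fixed $q\ge1$.*

*(b) If $Ee^{2|\eta_1|}+Ee^{2|\eta_2|}\le C$, then $E|\eta_1-\eta_2|\le C[E\{\sigma(\eta_1)-\sigma(\eta_2)\}^2]^{1/2}$.*

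*(c) If $\ell$ is as in (a) and $|\theta|_2\le C$, then $\operatorname{sd}\{\sigma(\ell)\}$ is of the order of the norm of the slope.*

*Proof.* The upper bound in (a) follows from sub-Gaussianity. The variance condition bounds the norm of the slope by $C\|\ell\|$, and the same bound for the intercept follows. Hölder's inequality between the first and fourth moments gives $E|\ell|\ge c\|\ell\|$. Part (b) follows from $\sigma'(t)\ge e^{-|t|}/4$ and Cauchy–Schwarz. In (c), the upper bound holds because $\sigma$ is Lipschitz. For the lower bound, apply (b) to $\ell$ and an independent copy $\ell'$, and use $E|\ell-\ell'|\ge E|\ell-E\ell|$ with (a). ∎

**First-step fits.** We use the following bound (Györfi et al., 2002, Theorem 7.1). Take $n$ i.i.d. observations with response in $[0,1]$, and a finite class $\mathcal F$ of $[0,1]$-valued functions. The least-squares choice from $\mathcal F$ has expected squared $L^2$ error at most twice the best in the class, plus $C(1+\log|\mathcal F|)/n$. We apply this to $1/n$-nets of bounded $s$-sparse parameter sets. Since $p\ge n$, these have $\log|\mathcal F|\le Cs\log p$. The cohort thus gives a logistic fit with $\|\hat f-f^*\|=O_P(\delta)$.

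From two samples of size $n$, form a *mixed sample* as follows. Toss fair coins $D_i$, and let $x_i$ be the $i$th member of the first sample if $D_i=1$ and of the second otherwise. For cases and controls, the regression of $D$ on $x$ is $G=\sigma(\gamma_0-\operatorname{logit}K+x\gamma)$, and the law of $x$ dominates $P/2$. So $\delta_z=O_P(\delta)$, and likewise for $F$. Theorem 3 and (S5) now give the upper bounds in Theorem 5; the bound of order one is trivial.

For Theorem 4, put $\eta=\gamma_0+x\gamma$, $h=|\gamma|_2$ and $w=dP_1/dP=\sigma(\eta)/K$. Mix the cases with the cohort. The regression function is $w/(1+w)$, and the law $\bar P$ of $x$ satisfies $1/2\le d\bar P/dP\le1/\kappa$. Least squares over $(k,\gamma_0,\gamma)$ on the first fold gives $\hat w=\sigma(\hat\eta)/\tilde K$. Here $\tilde K\in[\kappa,1-\kappa]$, and $\hat\eta$ has bounded coefficients and an $s$-sparse slope of norm $\hat h$. Then
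$$d:=\max(\|\hat f-f^*\|,\|\hat w-w\|)=O_P(\delta),\qquad d\le1/\kappa.$$
By Lemma S2(c), $\operatorname{sd}(w)\asymp h$ and $\operatorname{sd}(\hat w)\asymp\hat h$.

**Step 1: reduction to the prevalence.** Let $B=I^*/K=\operatorname{Cov}(f^*,w)$. On the third fold put
$$\hat B=(\hat P_1-\hat P)\hat f+\operatorname{Cov}_{\hat P}(y-\hat f,\hat w).$$
Its population version is $B-\operatorname{Cov}(f^*-\hat f,w-\hat w)$, so $\hat B-B=O_P(\psi)$. This settles the case of known $K$. For any $\hat K\in[0,1]$,
$$|\hat K\hat B-I^*|\le O_P(\psi)+|\hat K-K|\,|B|.$$
It remains to construct one $\hat K$ for which the last term is $O_P(m^{-1/2}+\delta^2)$, and another for which it is $O_P(\psi^{1/2})$.

**Step 2: using the controls.** Let $\phi_1=\hat f$ and $\phi_2=\hat w/\hat h$, with $\phi_2=0$ if $\hat h=0$. Both have bounded standard deviation. Since $\operatorname{Cov}(\hat w,w)\ge\operatorname{sd}(\hat w)\{\operatorname{sd}(w)-2d\}$, we have
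$$\operatorname{sd}(w)\le2d+C|\operatorname{Cov}(\phi_2,w)|.$$
This also holds if $\hat h=0$, when $\operatorname{sd}(w)\le d$. Therefore
$$|B|\le|\operatorname{Cov}(\phi_1,w)|+d\operatorname{sd}(w)\le C\sum_{l=1}^2|\operatorname{Cov}(\phi_l,g^*)|+2d^2.$$
Lemma S1 on the second fold gives $\hat K$ with $|\hat K-K||B|=O_P(m^{-1/2}+\delta^2)$.

**Step 3: accuracy of the first-step fit.** For $\pi\in[\kappa,1]$ let
$$\varphi_\pi(t)=\operatorname{logit}\{\pi\sigma(t)\}=t+\log\pi-\log\{1+(1-\pi)e^t\}. \tag{S6}$$
This function is 1-Lipschitz and concave, with $-\varphi_\pi''(t)\ge(1-\pi)e^{-|t|}/4$.

Suppose $\tilde K\le K$, and take $\pi=\tilde K/K$. Then $\sigma(\hat\eta)-\sigma\{\varphi_\pi(\eta)\}=\tilde K(\hat w-w)$. Lemma S2(b) gives $E|\hat\eta-\varphi_\pi(\eta)|\le Cd$. Assumption 3, applied to $t\mapsto-\varphi_\pi(\gamma_0+ht)$, then gives $(1-\pi)h^2\le Cd$.

If $\tilde K>K$, exchanging the roles gives $(1-K/\tilde K)\hat h^2\le Cd$. Moreover, $h\le C\operatorname{sd}(w)\le C(\hat h+d)$. In both cases,
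$$|\tilde K-K|h^2\le Cd. \tag{S7}$$

We now reparametrize so that $k$ enters only at second order. Put
$$\mu_k(t)=\frac{\sigma(t_k)}{k+\sigma(t_k)},\qquad t_k=\operatorname{logit}k+\frac t{1-k}.$$
Direct differentiation gives $\mu_k(t)=\frac12+\frac t4-\frac{k}{8(1-k)}t^2+O(|t|^3)$. Uniformly in $k\in[\kappa,1-\kappa]$ and $t\in\mathbb R$,
$$|\mu_k'(t)-\tfrac14|\le C|t|,\qquad|\partial_k\mu_k(t)|\le Ct^2,\qquad\Big|\partial_k\mu_k(t)+\frac{t^2}{8(1-k)^2}\Big|\le C|t|^3. \tag{S8}$$
For $|t|\le1$ these are Taylor bounds. For $|t|>1$ they follow from $|\mu_k'|\le C$ and $|\partial_k\mu_k(t)|\le C(1+|t|)$.

Let $u=(1-K)(\eta-\operatorname{logit}K)$ and $\hat u=(1-\tilde K)(\hat\eta-\operatorname{logit}\tilde K)$, with coefficient vectors $\theta$ and $\hat\theta$. Then $\mu_K(u)=w/(1+w)$ and $\mu_{\tilde K}(\hat u)=\hat w/(1+\hat w)$. Since $|K-\sigma(\gamma_0)|\le Ch$, we have $|\theta|_2\le Ch$. By (S7) and (S8),
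$$\|\mu_{\tilde K}(\hat u)-\mu_{\tilde K}(u)\|\le d+C|\tilde K-K|\,\|u^2\|\le Cd.$$
Now $\sigma(t_k)=k\mu_k/(1-\mu_k)$ is a Lipschitz function of $\mu_k\le1/(1+\kappa)$. Parts (b) and (a) of Lemma S2 therefore give
$$|\hat\theta-\theta|_2\le Cd. \tag{S9}$$

**Step 4: estimating the curvature.** Let $h_0=h_0(M)$ be small. If $\hat h>h_0$, take $\hat K=\tilde K$. Otherwise, form a mixed sample of cases and cohort members from the second fold, with empirical mean $\mathbb P_n$. Choose weights $\xi_i\in[-1,1]$ to maximize $\mathbb P_n(\xi\hat u^2)$ subject to
$$|\mathbb P_n\xi|\le\lambda,\qquad\max_j|\mathbb P_n(\xi x_j)|\le\lambda,\qquad\lambda=C(\log p/n)^{1/2}.$$
Let $\hat K$ minimize $|S(k)|$ over $[\kappa,1-\kappa]$, where $S(k)=\mathbb P_n[\xi\{D-\mu_k(\hat u)\}]$.

Since $|B|\le Ch$, it suffices to show that $|\hat K-K|h=O_P(\psi^{1/2})$. Work on the event $d\le C_1\delta$, whose probability is arbitrarily close to one for large $C_1$. There is nothing to prove unless $h\ge C_2\psi^{1/2}$, where $C_2$ is large compared with $C_1$. In that case (S9) shows that $\hat h$, $|\hat\theta|_2$ and the norm of the slope of $\hat u$ are all of order $h$, with constants depending only on $M$. If $\hat h>h_0$, the claim follows from (S7). So suppose $\hat h\le h_0$.

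By Assumption 3, the $L^1(\bar P)$ distance from $\hat u^2$ to the affine functions is at least $ch^2$. The Hahn–Banach theorem gives a function $\xi^\circ$ with $|\xi^\circ|\le1$ that is $\bar P$-orthogonal to all affine functions and has $\bar P(\xi^\circ\hat u^2)\ge ch^2$. By sub-Gaussian concentration and a union bound, the weights $\xi^\circ(x_i)$ are feasible with probability tending to one.

Chebyshev's inequality then gives $\mathbb P_n(\xi\hat u^2)\ge ch^2$ and $\mathbb P_n|\hat u|^3\le Ch^3$, again with probability tending to one. By (S8), for $h_0$ small enough,
$$S'(k)\ge ch^2-Ch^3\ge ch^2/2\qquad\text{for all }k.$$

It remains to bound $S(K)$. The weights depend on the mixed sample only through the $x_i$, so $\mathbb P_n[\xi\{D-\mu_K(u)\}]=O_P(n^{-1/2})$. By (S8),
$$|\mathbb P_n[\xi\{\mu_K(u)-\mu_K(\hat u)\}]|\le\tfrac14|\mathbb P_n\{\xi(u-\hat u)\}|+C\,\mathbb P_n\{(|u|+|\hat u|)|u-\hat u|\}.$$
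The first term is at most $\lambda\sqrt{2s+1}\,|\hat\theta-\theta|_2=O(\delta^2)$. The second is $O_P(h\delta)$ by Markov's inequality. Thus $S(K)=O_P(\psi+h\delta)$, and
$$|\hat K-K|h\le C|S(K)|/h=O_P(\psi/h+\delta)=O_P(\psi^{1/2}).\qquad∎$$

### S5 Lower bounds in Theorems 4 and 5

We compare two priors, on each of which $I^*$ is constant. If the resulting laws of the data are within total variation $1/2$, the minimax risk is at least half the gap between the two values of $I^*$. In every construction the traits are independent given $x$.

**Lemma S3.** *If the law of $x$ is within total variation $0.06$ of $N(0,\mathrm{Id})$, then Assumption 3 holds for $M\ge90$.*

*Proof.* Let $\mu=\min_{|t|\le M}\varphi''(t)$. Under the normal law, condition on the component of $x$ orthogonal to $v$. Then $\varphi(xv)-\ell(x)$ becomes a function $A(t)$ of $t=xv$ with $A''\ge\mu$ on $[-1,1]$. For $|t|\le1/3$,
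$$A(t-\tfrac23)-2A(t)+A(t+\tfrac23)\ge4\mu/9,$$
so $|A|\ge\mu/9$ at one of the three points. Hence $|A|\ge\mu/9$ on a subset of $[-1,1]$ of length at least $2/3$. This event has normal probability above $0.16$, and so has probability at least $0.1$ under the given law. ∎

Write $x=(x_1,x_2,\bar x)$. Let $e$ be uniform over the vectors in $\mathbb R^{p-2}$ that have $s-1$ entries equal to $(s-1)^{-1/2}$ and all others zero. Put $\zeta=\bar xe$. For the $i$th of the at most $12n$ observations, let $O_i$ collect $x_1$, $x_2$ and the recorded trait.

**Lemma S4.** *Suppose that the law of $O_i$ does not depend on $e$. Suppose that, given $O_i$, the vector $\bar x_i$ has density $L_i(O_i,\bar x_ie)$ relative to $N(0,\mathrm{Id})$, for a function $L_i$ not depending on $e$. Assume $EL_i(O_i,Z)^2\le1+C_0\varepsilon^2$ for an independent $Z\sim N(0,1)$. If (5) holds and $\varepsilon\le c(C_0,\nu)\delta$, then the mixture over $e$ is within total variation $o(1)$ of the law in which the $\bar x_i$ are replaced by independent standard normal vectors.*

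*Proof.* Let $e'$ be an independent copy of $e$. Let $N$ be the size of the intersection of their supports, so that $e^\top e'=N/(s-1)\in[0,1]$. Expand $L_i(O_i,\cdot)$ in Hermite polynomials; the constant term is one. Under the reference law this gives
$$E\{L_i(O_i,\bar x_ie)L_i(O_i,\bar x_ie')\}\le1+C_0\varepsilon^2e^\top e'.$$
For small $c$, one plus the chi-squared divergence is therefore at most
$$E\exp\{12nC_0\varepsilon^2N/(s-1)\}\le Ep^{(1/2-\nu)N}.$$
A hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). So the last expression is at most $\exp\{s^2p^{1/2-\nu}/(p-2)\}$, which tends to one. ∎

We will use the following special case. Suppose $\bar x$ equals $\vartheta e^\top$ plus independent standard normal noise, for a random scalar $\vartheta$. Then $L=E\{\exp(\vartheta\zeta-\vartheta^2/2)\mid O\}$ with $\zeta$ held fixed, and Jensen's inequality gives
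$$EL^2\le E\exp(\vartheta^2). \tag{S10}$$

**(a) The bound $\psi$, in both designs and with known prevalences.** Let $x\sim N(0,\mathrm{Id})$. Put $\bar\sigma(t)=E\sigma(Z+t)$, so that $\bar\sigma-1/2$ is odd and has positive derivative. In both pairs below, the prevalences equal $1/2$ and $\tau\ge\tau_0$ for large $n$.

First take $f^*=\sigma(x_1)$ and $g^*=\sigma(x_2\pm\varepsilon x_1)$ with $\varepsilon=cn^{-1/2}$. Then $I^*=\pm\operatorname{Cov}\{\sigma(Z),\bar\sigma(\varepsilon Z)\}$, which has size $\asymp\varepsilon$. Since $\sqrt\sigma$ is Lipschitz, the squared Hellinger distance per observation is $O(\varepsilon^2)$. This gives the bound $n^{-1/2}$.

Next take $f^*=\sigma(x_1+\varepsilon\zeta)$ and $g^*=\sigma(x_2\pm\varepsilon\zeta)$ with $\varepsilon=c\delta$. Then $I^*=\pm\operatorname{Var}\{\bar\sigma(\varepsilon Z)\}$, which has size $\asymp\varepsilon^2$. The law of each $O_i$ is the same for both signs. Since $\log\sigma$ is 1-Lipschitz, $L_i=R/E(R\mid O_i)$ for some $R$ with $|\log R|\le\varepsilon|Z|$. Hence $EL_i^2\le1+C\varepsilon^2$. By Lemma S4 both mixtures are close to one law, which gives the bound $\delta^2$.

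**(b) The bound $\min(m^{-1/2},\psi^{1/2})$ in Design A.** Throughout this part $f^*=\sigma(x_1)$. The null population has $x\sim N(0,\mathrm{Id})$ and $g^*=g_0:=\sigma(hx_1)$, with $h\to0$. Its prevalence is $1/2$ and its covariance is $I_0\asymp h$.

Halving the risk would halve the covariance and leave the cohort and case laws unchanged. But $g_0/2$ is not logistic. By (S6), its logit is
$$\varphi_{1/2}(hx_1)=-\log3+\tfrac23hx_1+\varrho(hx_1),\qquad|\varrho(t)|\le\min(t^2/8,\ 2|t|/3).$$
We remove the term $\varrho$ in two ways.

*Dropping it.* Keep the design and take $g_1=\sigma(-\log3+2hx_1/3)$. The covariance is $I_0/2+O(h^2)$. Since $\|\sqrt{g_1}-\sqrt{g_0/2}\|=O(h^2)$, the two case laws are at Hellinger distance $O(h^2)$. Both control laws are within Hellinger distance $O(h)$ of $P$, and the cohort laws agree. The total squared Hellinger distance is $O(nh^4+mh^2)$. Taking $h=c\min(m^{-1/2},n^{-1/4})$ gives a lower bound of that order.

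*Absorbing it into other variants.* Let $x_1,x_2$ be independent standard normal, and let $\Pr(z=1\mid x_1,x_2)=g_0/2$. Given these, let
$$\bar x\sim N(\vartheta e^\top,\mathrm{Id}),\qquad\vartheta=hz+\varrho(hx_1)/h.$$
By Bayes' rule,
$$\operatorname{logit}g^*(x)=\varphi_{1/2}(hx_1)+h\zeta-\varrho(hx_1)-\frac{h^2}2=-\log3-\frac{h^2}2+\frac23hx_1+h\zeta.$$
This model is exactly logistic and $s$-sparse. Its covariance is $\operatorname{Cov}\{\sigma(x_1),z\}=I_0/2$.

We have both $|\vartheta|\le h(1+x_1^2)$ and $|\vartheta|\le1+2|x_1|/3$. So $x$ is a standard normal vector plus a sub-Gaussian shift of mean square $O(h^2)$. Assumption 2 follows, and Lemma S3 gives Assumption 3.

Each of the three sampling laws has density at most $4$ relative to the population. Since $(2/3)^2<1/2$, under each of them
$$E\exp(\vartheta^2)\le1+E\{\vartheta^2\exp(\vartheta^2)\}\le1+Ch^2.$$
Take $h=c\min(m^{-1/2},\delta)$. By (S10) and Lemma S4, we may replace $\bar x$ by independent noise. The cohort and case laws then equal those of the null. The controls contribute squared Hellinger distance $O(mh^2)$. This gives a lower bound of order $\min(m^{-1/2},\delta)$.

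Since $\psi^{1/2}\asymp\max(n^{-1/4},\delta)$, Theorem 4 is proved.

**(c) Design B.** For $k\in(0,1)$ and $\varepsilon\le1/20$, let $y\sim\mathrm{Bernoulli}(k)$ and $x_1\mid y\sim N(y/10,1)$. Then
$$f_k(x_1):=\Pr(y=1\mid x_1)=\sigma(\operatorname{logit}k+x_1/10-1/200).$$
Given $(x_1,y)$, let $z\sim\mathrm{Bernoulli}\{f_k(x_1)\}$. Let $x_2$ be independent standard normal. Given all of these, let $\bar x\sim N(\varepsilon ze^\top,\mathrm{Id})$. Both prevalences equal $k$, and
$$f^*=f_k,\qquad g^*=\sigma(\operatorname{logit}f_k+\varepsilon\zeta-\varepsilon^2/2),\qquad E[g^*\mid x_1]=f_k.$$
The function $F=\sigma(x_1/10-1/200)$ does not depend on $k$ or $e$.

The covariance is $I(k)=\operatorname{Var}(f_k)$. It is positive and continuously differentiable on $(0,1)$, and it tends to zero as $k\to0$. Hence $I'(k)\ge c$ on some fixed compact interval $\mathcal J\subset(0,1)$ of positive length. Restrict $k$ to $\mathcal J$.

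The genetic variances are $I(k)$ and $I(k)+\Omega$, where $\Omega=E\operatorname{Var}(g^*\mid x_1)\asymp\varepsilon^2$. The determinant of the genetic covariance matrix is $I(k)\Omega$, so $\tau\asymp\varepsilon$. Take $\varepsilon=C\tau_n$, so that $\tau\ge\tau_n$; this is at most $1/20$ if $\tau_0$ is small. Assumption 2 holds for $M\ge M_0$. The law of $x$ is within total variation $(1/10+1/20)/\sqrt{2\pi}<0.06$ of the standard normal law, so Assumption 3 holds as well.

The pairs $(x_1,y)$ and $(x_1,z)$ have the same law. So in all four samples the law of $O_i$ is free of $k$, and the two samples for $z$ do not depend on $k$ at all. In the two samples for $y$, the conditional density of $\bar x$ relative to the standard normal law is
$$1+f_k(x_1)(\Lambda-1),\qquad\Lambda=\exp(\varepsilon\zeta-\varepsilon^2/2).$$
For fixed $e$, the squared Hellinger distance per observation between $k$ and $k'$ is thus at most
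$$C(k-k')^2E\{(\Lambda-1)^2/\min(1,\Lambda)\}\le C(k-k')^2\varepsilon^2,$$
where the expectation is over $\zeta\sim N(0,1)$. Taking $|k-k'|=c\min\{1,1/(\tau_n\sqrt n)\}$ gives a lower bound of that order. With part (a), this proves the lower bound for $\tau_n\ge C\delta$.

Finally suppose $\tau_n\le c\delta$. By (S10), $EL_i^2\le\exp(\varepsilon^2)\le1+2\varepsilon^2$, so Lemma S4 applies. The mixtures at the two endpoints of $\mathcal J$ are then both within $o(1)$ of a single law, while their values of $I^*$ differ by a constant. This proves Theorem 5. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

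Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Evans, B. D., Słowiński, P., Hattersley, A. T., et al. (2021). Estimating disease prevalence in large datasets using genetic risk scores. *Nat. Commun.* 12, 6441.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114, 358–369.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hastie, T. and Fithian, W. (2013). Inference from presence-only data; the ongoing controversy. *Ecography* 36, 864–867.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

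Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Lancaster, T. and Imbens, G. (1996). Case-control studies with contaminated controls. *J. Econometrics* 71, 145–160.

Lee, S. H., Yang, J., Goddard, M. E., Visscher, P. M. and Wray, N. R. (2012). Estimation of pleiotropy between complex diseases using single-nucleotide polymorphism-derived genomic relationships and restricted maximum likelihood. *Bioinformatics* 28, 2540–2542.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2022). Statistical inference for genetic relatedness based on high-dimensional logistic regression. arXiv:2202.10007.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66, 403–411.

Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

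Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *Am. J. Epidemiol.* 107, 71–76.

Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Tang, W., et al. (2021). Combining case-control studies for identifiability and efficiency improvement in logistic regression. arXiv:2106.00939.

Wang, J., Li, S. and Li, H. (2021). A regression-based approach to robust estimation and inference for genetic covariance. arXiv:2106.04106.

Weissbrod, O., Flint, J. and Rosset, S. (2018). Estimating SNP-based heritability and genetic correlation in case-control studies directly and with summary statistics. *Am. J. Hum. Genet.* 103, 89–99.
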